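\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Meas}{\mathcal{M}}
\newcommand{\dt}{\mathrm{d}t}
\newcommand{\deta}{\mathrm{d}\eta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}[1]{\widehat{#1}}
\newcommand{\nubar}{\bar{\nu}}
\newcommand{\Cbeta}{\overline{\C}_\beta}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ree}{Re}
\renewcommand{\Re}{\Ree}

\title{Stabilization of Integral Difference Equations\\ by Moving One Root at a Time}
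\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of a theorem of Braun, Auriol and Brivadis: an integral difference equation with vector state and scalar input, which has a stable principal part and satisfies a spectral stabilizability condition, is exponentially stabilized by an autoregressive feedback with compactly supported kernels. The original proof rests on Carleson's Corona theorem. Here, the finitely many unstable characteristic roots are moved one after the other, each by a row operation on the characteristic matrix. The resulting kernels are bounded, are given by a finite recursion in terms of these roots, and have no longer a memory than the plant. The passage from the location of the roots to exponential decay in $L^r$, $1\leq r<\infty$, is proved as well.
\end{abstract}

\section{Introduction}
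An Integral Difference Equation (IDE) expresses the present value of a signal through pointwise and distributed delays of its past. Such equations describe the boundary values of linear hyperbolic systems in one space dimension, and a feedback designed for the IDE can be transferred to the hyperbolic system~\cite{AuriolDiMeglio,BABnetworks}.

For scalar IDEs, stabilizing kernels were obtained from Fredholm equations under controllability conditions~\cite{Auriol,BPAuriol}. Braun, Auriol and Brivadis~\cite[Theorem~1]{BABcorona} then treated vector states and countably many, possibly incommensurate, delays. They assume only that the principal part is stable and that a rank condition holds in a half-plane. Their proof applies Carleson's Corona theorem~\cite{Carleson} to the maximal minors of the plant, truncates the resulting kernels, and concludes with the stability criterion of~\cite{BABspectral}. Their later work~\cite{BABnetworks} handles several inputs by reduction to the same argument. Table~\ref{tab:comparison} summarizes the methods.

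We prove the theorem of~\cite{BABcorona}, under the same two assumptions, with no Corona problem and no truncation. Only finitely many characteristic roots need to be moved. At such a root $\lambda$, some combination of the rows of the closed-loop characteristic matrix vanishes, and the rank condition forces the row of the controller to take part in it. Divided by $s-\lambda$, this combination is the Laplace transform of a compactly supported function. Adding a multiple of that function to the gains sends $\lambda$ to any chosen point and leaves the other roots in place.

The ingredients have a long history. Stabilization of delay differential equations through finitely many unstable modes goes back at least to Pandolfi~\cite{Pandolfi} and Olbrot~\cite{Olbrot}, and our kernels are of the kind used by Manitius and Olbrot for finite spectrum assignment~\cite{ManitiusOlbrot}. The row operation is Brauer's eigenvalue shift~\cite{Brauer}, in the form given by Bini and Meini for analytic matrix functions~\cite[Sections~2.2 and~5.1]{BiniMeini}. Our contribution is to observe that this shift can be carried out on the controller alone, within the class of feedback laws of~\cite{BABcorona}, and that it thereby proves their theorem.

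\begin{table}[h!]
\centering
\caption{Constructions of the gains for IDEs with a stable principal part}
\label{tab:comparison}
\footnotesize
\begin{tabular}{llll}
\toprule
Ref. & State & Assumption & Source of the gains\\
\midrule
\cite{Auriol,BPAuriol} & Scalar & Controllability, restricted delays & Fredholm equations\\
\cite{BABcorona,BABnetworks} & Vector & Stabilizability & Corona theorem and truncation\\
This paper & Vector & Stabilizability & Finitely many row operations\\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical setting and notation}
Throughout, $n\geq1$ is an integer, $r\in[1,\infty)$ and $\N=\{0,1,\dots\}$. We write $\delta_t$ for the Dirac mass at $t$ and $\one_E$ for the indicator function of $E$. For $\nu\in\R$, let $\C_\nu:=\{s\in\C:\Re s>-\nu\}$, with closure $\overline{\C}_\nu$. The space $L^r_\nu$ consists of the functions $y$ that vanish on $(-\infty,0)$ and satisfy $\|y\|_{L^r_\nu}:=\|e^{\nu\cdot}y\|_{L^r}<\infty$.

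Let $\Meas_\nu$ be the space of locally finite complex measures $\rho$ on $[0,\infty)$ such that $\|\rho\|_\nu:=\int e^{\nu t}|\rho|(\dt)<\infty$. Under convolution it is a commutative Banach algebra with unit $\delta_0$, and Young's inequality reads
\begin{equation}\label{eq:young}
\|\rho*y\|_{L^r_\nu}\leq\|\rho\|_\nu\|y\|_{L^r_\nu}.
\end{equation}
The Laplace transform $\Lap\rho(s):=\int e^{-st}\rho(\dt)$ determines $\rho$, is bounded by $\|\rho\|_\nu$ on $\overline{\C}_\nu$, and is entire if $\rho$ has compact support. A function $h$ is identified with the measure $h\,\dt$.

\section{Problem statement}
\subsection{Integral difference equation}
The plant is that of~\cite{BABcorona}. Its state $x(t)\in\R^n$ and its input $U(t)\in\R$ satisfy, for $t>0$,
\begin{equation}\label{eq:IDE}
x(t)-\sum_{k=1}^\infty A_kx(t-\tau_k)-\int_0^{\tau_*}N(\eta)x(t-\eta)\,\deta
=\sum_{j=0}^\infty B_jU(t-\theta_j)+\int_0^{\theta_*}M(\eta)U(t-\eta)\,\deta.
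\end{equation}
Here $\tau_*,\theta_*>0$, and the delays $\tau_k\in(0,\tau_*]$ and $\theta_j\in[0,\theta_*]$ form increasing sequences. The coefficients $A_k\in\R^{n\times n}$ and $B_j\in\R^n$ satisfy $\sum_k|A_k|+\sum_j|B_j|<\infty$, while $N\in L^2((0,\tau_*),\R^{n\times n})$ and $M\in L^2((0,\theta_*),\R^n)$. For $t\leq0$, the functions $x$ and $U$ are given by initial data $x_0\in L^r([-\tau_*,0],\R^n)$ and $U_0\in L^r([-\theta_*,0],\R)$.

\subsection{Objective and control law}
The feedback has the autoregressive form
\begin{equation}\label{eq:U}
U(t)=\sum_{i=1}^n\int_0^{\min(t,S_i)}g_i(\eta)x_i(t-\eta)\,\deta
+\int_0^{\min(t,S_{n+1})}f(\eta)U(t-\eta)\,\deta,\qquad t>0,
\end{equation}
with square integrable gains $g_i$ and $f$ supported in $[0,S_i]$ and $[0,S_{n+1}]$. In~\cite{BABcorona} the lengths $S_i$ are design parameters. We fix them once and for all:
\[
S_1=\dots=S_n=\tau_*,\qquad S_{n+1}=\theta_*.
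\]
A solution of \eqref{eq:IDE}--\eqref{eq:U} is a pair $(x,U)$ that extends the initial data, belongs to $L^r$ on bounded intervals, and satisfies both equations for almost every $t>0$. Set $x_t:=x(t+\cdot)|_{[-\tau_*,0]}$ and $U_t:=U(t+\cdot)|_{[-\theta_*,0]}$. The closed loop is \emph{exponentially stable with rate $\nu>0$} if all initial data give a unique solution and, for some $C\geq1$ independent of these data,
\begin{equation}\label{eq:stab}
\|x_t\|_{L^r}+\|U_t\|_{L^r}\leq Ce^{-\nu t}\big(\|x_0\|_{L^r}+\|U_0\|_{L^r}\big),\qquad t\geq0.
\end{equation}

\section{Main result}
\subsection{Design assumptions}
Equation~\eqref{eq:IDE} says that $q*x=p*U$ on $(0,\infty)$, where
\[
q:=I\delta_0-\sum_{k=1}^\infty A_k\delta_{\tau_k}-N\,\dt,
\qquad
p:=\sum_{j=0}^\infty B_j\delta_{\theta_j}+M\,\dt.
\]
The principal part has the characteristic matrix $\Delta_0(s):=I-\sum_{k\geq1}A_ke^{-\tau_ks}$. The two hypotheses below are those of~\cite{BABcorona}.

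\begin{assum}[Stability of the principal part]\label{as:principal}
For some $\nubar>0$ and $\sigma>0$, one has $|\det\Delta_0|>\sigma$ on $\C_{\nubar}$.
\end{assum}

\begin{assum}[Spectral stabilizability]\label{as:rank}
With the same $\nubar$, one has $\rank[\Lap q(s),-\Lap p(s)]=n$ at every $s\in\C_{\nubar}$.
\end{assum}

\subsection{Result statement and discussion}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:principal} and~\ref{as:rank} hold, and let $0<\nu<\nubar$. There are bounded real gains $g_1,\dots,g_n$, supported in $[0,\tau_*]$, and $f$, supported in $[0,\theta_*]$, such that for every $r\in[1,\infty)$ the closed loop \eqref{eq:IDE}--\eqref{eq:U} is exponentially stable with rate $\nu$.
\end{theorem}

These gains are in $L^2$, so Theorem~\ref{thm:main} contains~\cite[Theorem~1]{BABcorona}. It adds that the gains are bounded and that their supports are known in advance, whereas the lengths given in~\cite{BABcorona} depend on a Corona constant. On the other hand, computing our gains requires the unstable roots, which the least-squares procedure of~\cite{BABcorona} does not.

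The construction of the gains uses linear algebra and the Riemann--Lebesgue lemma. The decay estimate also needs a classical inversion lemma for measures, which involves neither the control design nor Assumption~\ref{as:rank}. Appendix~\ref{app} derives it from the Paley--Wiener theorem in $L^2$. No result of~\cite{BABcorona} or~\cite{BABspectral} is assumed.

\section{Proof of the main result}
\subsection{The characteristic equation}
Call a row of gains $(g,f)=(g_1,\dots,g_n,f)$ \emph{admissible} if, for each $i$, its $i$-th entry is a bounded measurable function supported in $[0,S_i]$. Complex values are allowed until the last step. To such gains we attach the square matrices of size $n+1$
\[
a:=\begin{bmatrix}q&-p\\-g&\delta_0-f\end{bmatrix},
\qquad
A(s):=\Lap a(s)=\begin{bmatrix}\Lap q(s)&-\Lap p(s)\\-\Lap g(s)&1-\Lap f(s)\end{bmatrix}.
\]
The $i$-th column of $a$ is supported in $[0,S_i]$, and the characteristic function $\det A$ is entire. The first lemma reuses an observation from~\cite[Proposition~5 and proof of Lemma~7]{BABcorona}.

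\begin{lemma}\label{lem:finite}
Let Assumption~\ref{as:principal} hold, let $0<\beta<\nubar$, and let $(g,f)$ be admissible. Then $\det A=\det\Delta_0+\Lap h$ for some $h\in L^2(0,\infty)$ with compact support in $[0,\infty)$. Moreover, $\det A$ has finitely many zeros in $\Cbeta$, and if it has none, it is bounded away from zero there.
\end{lemma}

\begin{proof}
In the convolution ring of compactly supported measures on $[0,\infty)$, those with an $L^2$ density form an ideal, by~\eqref{eq:young}. Modulo this ideal, $a$ is block triangular with diagonal blocks $I\delta_0-\sum_kA_k\delta_{\tau_k}$ and $\delta_0$. This gives the decomposition. Next, $\Lap h(s)\to0$ as $|s|\to\infty$ in $\Cbeta$: this is clear for step functions, and these are dense in $L^1_\beta$. Hence $|\det A|\geq\sigma/2$ on $\Cbeta$ outside a compact set. Since $\det A$ is entire, both remaining claims follow.
\end{proof}

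The second lemma is the part of the spectral criterion~\cite[Theorem~6]{BABspectral} that we need.

\begin{lemma}\label{lem:decay}
Let Assumption~\ref{as:principal} hold, let $0<\nu<\beta<\nubar$, and let $(g,f)$ be real and admissible. If $\det A$ has no zero in $\Cbeta$, then \eqref{eq:IDE}--\eqref{eq:U} is exponentially stable with rate $\nu$, for every $r\in[1,\infty)$.
\end{lemma}

\begin{proof}
Expanding the determinant gives $\det\Delta_0(s)=1+\sum_jc_je^{-t_js}$, with $0<t_j\leq n\tau_*$ and $\sum_j|c_j|<\infty$. By Assumption~\ref{as:principal} and Lemma~\ref{lem:finite}, Proposition~\ref{prop:wiener} applies, so $1/\det A$ is the transform of an element of $\Meas_\nu$. By Cramer's rule, $a$ has a convolution inverse $b$ with entries in $\Meas_\nu$. It is real because $a$ is.

Extend $x_0$ and $U_0$ by zero to $\R$, and let $Y$ be the column $(x,U)\one_{(0,\infty)}$. The closed loop is equivalent to
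\[
a*Y=\varphi,\qquad\varphi:=\one_{(0,\infty)}\begin{bmatrix}p*U_0-q*x_0\\0\end{bmatrix}.
\]
Convolution of locally finite measures on $[0,\infty)$ is associative, so $Y=b*\varphi$ is the unique solution. As $\varphi$ is supported in $[0,T]$, with $T:=\max(\tau_*,\theta_*)$, Young's inequality gives $\|Y\|_{L^r_\nu}\leq C'(\|x_0\|_{L^r}+\|U_0\|_{L^r})$, with $C'$ independent of the data. Finally, $\|Y\|_{L^r(t-T,t)}\leq e^{-\nu(t-T)}\|Y\|_{L^r_\nu}$, and $(x_t,U_t)$ contains values at negative times only when $t<T$. This proves~\eqref{eq:stab}.
\end{proof}

\subsection{Moving one root}
The next lemma takes the place of the Corona theorem.

\begin{lemma}\label{lem:shift}
Let Assumption~\ref{as:rank} hold, let $(g,f)$ be admissible, and let $\lambda\in\C_{\nubar}$ be a zero of $\det A$. For every $\mu\in\C$, there are admissible gains $(\widetilde g,\widetilde f)$ whose characteristic matrix $\widetilde A$ satisfies
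\[
\det\widetilde A(s)=\frac{s-\mu}{s-\lambda}\,\det A(s).
\]
\end{lemma}

\begin{proof}
Choose a row vector $w\neq0$ with $wA(\lambda)=0$. The first $n$ rows of $A(\lambda)$ are independent by Assumption~\ref{as:rank}. Hence $w_{n+1}\neq0$, and we normalize $w_{n+1}=1$. For $t\geq0$, set
\begin{equation}\label{eq:update}
\psi(t):=\int_{[0,t]}e^{\lambda(t-\eta)}\,w\,a(\deta),
\qquad
(\widetilde g,\widetilde f):=(g,f)-(\lambda-\mu)\psi.
\end{equation}
The row $\psi$ is locally bounded. For $t\geq S_i$, its $i$-th entry equals $e^{\lambda t}(wA(\lambda))_i=0$. The new gains are therefore admissible.

Since $\psi$ is the convolution of $wa$ with $e^{\lambda\cdot}\one_{[0,\infty)}$, we have $\Lap\psi(s)=wA(s)/(s-\lambda)$, first for $\Re s>\Re\lambda$ and then for all $s\neq\lambda$ by analytic continuation. Thus $\widetilde A(s)$ is obtained by adding $\frac{\lambda-\mu}{s-\lambda}\,wA(s)$ to the last row of $A(s)$. But $wA(s)$ is this last row plus a combination of the other rows. The determinant is therefore multiplied by $1+\frac{\lambda-\mu}{s-\lambda}=\frac{s-\mu}{s-\lambda}$.
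\end{proof}

\subsection{Finding the gains}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\beta\in(\nu,\nubar)$ and a real number $\mu<-\beta$. Start from zero gains, for which $\det A=\det\Lap q$. By Lemma~\ref{lem:finite}, this function has finitely many zeros $\lambda_1,\dots,\lambda_m$ in $\Cbeta$ (possibly none), which we list with multiplicity. Applying Lemma~\ref{lem:shift} to each in turn yields admissible gains with
\begin{equation}\label{eq:final}
\det A(s)=\det\Lap q(s)\prod_{j=1}^m\frac{s-\mu}{s-\lambda_j}.
\end{equation}
This entire function has no zero in $\Cbeta$.

It remains to make the gains real. As $q$ is real, the list $(\lambda_j)$ is invariant under conjugation, so~\eqref{eq:final} is real for $s\in\R$. For such $s$ the first $n$ rows of $A(s)$ are real, so replacing $(g,f)$ by its real part replaces $\det A(s)$ by its real part. Hence $\det A$ is unchanged on $\R$, and therefore on $\C$. Lemma~\ref{lem:decay} applied to these real gains completes the proof.
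\end{proof}

\begin{remark}[Several inputs]\label{rem:multi}
Under the same assumptions, Theorem~\ref{thm:main} also holds for $U(t)\in\R^d$, with $p$, $g$, $f$ of sizes $n\times d$, $d\times n$, $d\times d$ and with $I\delta_0-f$ as the last block of $a$. Lemmas~\ref{lem:finite} and~\ref{lem:decay} are unchanged. In Lemma~\ref{lem:shift}, normalize $w_{n+i}=1$ for some $i\geq1$ and update only the $i$-th row of $(g,f)$. The gains are now kept real at each step, with $\mu<-\beta$. If $\lambda$ is real, take $w$ real. If not, subtract $2\Re(c\psi)$ from that row, where $c=(\lambda-\mu)^2/(\lambda-\bar\lambda)$. Since $\bar\psi$ has the transform $\bar wA(s)/(s-\bar\lambda)$, the determinant is multiplied by
\[
1+\frac{c}{s-\lambda}+\frac{\bar c}{s-\bar\lambda}=\frac{(s-\mu)^2}{(s-\lambda)(s-\bar\lambda)},
\]
and we reach~\eqref{eq:final} again. The reduction to one input used in~\cite{BABnetworks} is not needed.
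\end{remark}

\section{An example}
Let $\theta>0$, and consider the scalar equation
\[
x(t)=\tfrac12x(t-1)+\tfrac12\int_0^1x(t-\eta)\,\deta+U(t-\theta).
\]
Both assumptions hold for $0<\nubar<\ln2$. The function $\Lap q(s)=1-\frac12e^{-s}-\frac12\int_0^1e^{-s\eta}\deta$ has a simple zero at $0$. It has no other zero with $\Re s\geq0$, because the integral has modulus less than $1$ at those points. For small $\beta>0$, one step therefore suffices. With $\lambda=0$, $w=(1,1)$ and $\mu=-1$, formula~\eqref{eq:update} gives
\[
U(t)=-\int_0^{\min(t,1)}\Big(1-\frac\eta2\Big)x(t-\eta)\,\deta-\int_0^{\min(t,\theta)}U(t-\eta)\,\deta.
\]
Here $\Lap g(s)=-\Lap q(s)/s$ and $\Lap f(s)=-(1-e^{-\theta s})/s$. One checks directly that
\[
\det A(s)=\Lap q(s)\big(1-\Lap f(s)\big)-e^{-\theta s}\,\Lap g(s)=\frac{s+1}{s}\,\Lap q(s).
\]

\section{Conclusion}
For an IDE with a stable principal part that satisfies the spectral stabilizability condition, stabilizing gains result from finitely many applications of~\eqref{eq:update}. The first assumption makes the number of unstable roots finite, and the second allows the controller to move each of them. No step enlarges the supports, so the controller stores the same histories as the plant. We have not studied the numerical conditioning of this recursion.

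\appendix
\section{About the inversion of measures}\label{app}
The Paley--Wiener theorem (\cite[Theorem~19.2]{Rudin}, after a change of variable) states that the Laplace transform is an isometry from $L^2_\beta$ onto the space of holomorphic functions $F$ on $\C_\beta$ with finite squared norm $\sup_{\xi>-\beta}\frac1{2\pi}\int_\R|F(\xi+i\omega)|^2\,\mathrm{d}\omega$. We use it only through the following consequence.
\begin{itemize}
\item[(PW)] If $\Phi$ is bounded and holomorphic on $\C_\beta$ and $y\in L^2_\beta$, then $\Phi\Lap y=\Lap z$ for some $z\in L^2_\beta$ with $\|z\|_{L^2_\beta}\leq\sup_{\C_\beta}|\Phi|\,\|y\|_{L^2_\beta}$.
\end{itemize}
The next statement is a weak form of a classical theorem of Wiener type; see~\cite{Edwards,HewittWilliamson} and~\cite[Chapter~IV]{HillePhillips}. The proof follows Newman's method~\cite{Newman,GoodmanNewman}, and is short because we accept a loss in the exponent.

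\begin{prop}\label{prop:wiener}
Let $0<\nu<\beta$, let $\alpha=\delta_0+\sum_{j\geq1}c_j\delta_{t_j}$ with $t_j>0$ and $\sum_j|c_j|e^{\beta t_j}<\infty$, and let $h\in L^2_\beta$ have compact support. If $\Lap\alpha$ and $\Lap\alpha+\Lap h$ are bounded away from zero on $\C_\beta$, then $\alpha+h$ is invertible in $\Meas_\nu$.
\end{prop}

\begin{proof}
By (PW), the function
\[
\frac1{\Lap\alpha+\Lap h}-\frac1{\Lap\alpha}=-\frac{1}{\Lap\alpha\,(\Lap\alpha+\Lap h)}\,\Lap h
\]
is the transform of an element of $L^2_\beta\subset L^1_\nu\subset\Meas_\nu$. It is therefore enough to invert $\alpha$.

Choose $\varepsilon>0$ with $|\Lap\alpha|\geq3\varepsilon$ on $\C_\beta$. Write $\alpha=\alpha_0-\rho$, where $\alpha_0=\delta_0+\sum_{j\leq J}c_j\delta_{t_j}$ and $J$ is so large that $\|\rho\|_\beta\leq\varepsilon$. Then $|\Lap\alpha_0|\geq2\varepsilon$ on $\C_\beta$. For large $\gamma$ we have $\|\delta_0-\alpha_0\|_{-\gamma}<1$, so the geometric series gives an inverse $\kappa\in\Meas_{-\gamma}$ of $\alpha_0$. It is carried by the locally finite semigroup $\Lambda:=\N t_1+\dots+\N t_J$, and so are its powers $\kappa^{*k}=\sum_{t\in\Lambda}\kappa_{k,t}\delta_t$, $k\geq1$.

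For $y\in L^2_\beta$, the transform of $\kappa^{*k}*y$ is $\Lap\alpha_0^{\,-k}\Lap y$ when $\Re s$ is large. By (PW) and uniqueness of the Laplace transform,
\[
\|\kappa^{*k}*y\|_{L^2_\beta}\leq(2\varepsilon)^{-k}\|y\|_{L^2_\beta}.
\]
Given a finite set $E\subset\Lambda$, take $y=\one_{[0,\ell)}$, with $\ell>0$ smaller than the distance from each point of $E$ to the other points of $\Lambda$. For $t\in E$, the function $\kappa^{*k}*y$ equals $\kappa_{k,t}$ on $[t,t+\ell)$, and these intervals are disjoint. Hence $\sum_{t\in E}|\kappa_{k,t}|^2e^{2\beta t}\leq(2\varepsilon)^{-2k}$. As $E$ is arbitrary, the Cauchy--Schwarz inequality gives
\[
\|\kappa^{*k}\|_\nu\leq K(2\varepsilon)^{-k},
\qquad
K^2:=\sum_{t\in\Lambda}e^{-2(\beta-\nu)t}\leq\prod_{j=1}^J\frac1{1-e^{-2(\beta-\nu)t_j}}<\infty.
\]
Since $\|\rho\|_\nu\leq\varepsilon$, the series $\sum_{k\geq0}\rho^{*k}*\kappa^{*(k+1)}$ converges in $\Meas_\nu$. Its sum is the inverse of $\alpha_0-\rho=\alpha$.
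\end{proof}

\end{document}
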